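# Agglomerative Info-Clustering from Inexact Entropies: Penalizing Normalized Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that agglomerative info-clustering does not need an exact entropy oracle. Suppose that every joint entropy of $n$ random variables has a fixed estimate with additive error at most $\delta$. The estimates need not be submodular, and $\delta$ need not be known. For any $\epsilon\in(0,1]$, our randomized algorithm recovers the whole hierarchy of clusters with high probability, with thresholds in error by at most $(3+\epsilon\log_2 n)\delta$ plus a numerical tolerance. It runs in time $n^{O(1/\epsilon)}$ times a polynomial in the number of digits of precision. Up to the tolerance, this gives error $O(\delta\log n)$ in polynomial time and error $(3+o(1))\delta$ in quasi-polynomial time. No algorithm can guarantee less than $3\delta$. The method replaces the maximization of normalized total correlation by a local search with a logarithmic penalty on the size of the set.

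**Index Terms**

multivariate mutual information; agglomerative clustering; entropy estimation; approximately submodular functions; random walks

## I. Introduction

A hierarchical clustering method is useful on data only if small errors in its input cause small changes in its output. Single linkage has this property [1], and it is equally easy to compute from exact and from estimated distances. Info-clustering [2] extends single linkage to higher-order dependence through the multivariate mutual information (MMI) [3]. Its definition is also stable, but its efficient algorithms rely on the submodularity of entropy, which an arbitrarily small error can destroy.

The info-clustering solution is the principal sequence of partitions (PSP) [4] of the entropy function. Chan, Al-Bashabsheh and Zhou [5] proved that it can be built by repeatedly merging the sets of random variables (RVs) with the largest normalized total correlation. Their algorithm uses $O(n^2)$ minimum norm base computations. Ding, Sadeghi and Rakotoarivelo [6] obtain the PSP from $O(n)$ parametric submodular function minimizations (SFMs). A single SFM now takes $\tilde O(n^2)$ queries [7], and the PSP of a graph with polynomially bounded capacities takes almost-linear time [8]. All of these results assume exact function values.

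One reason given in [5] for agglomerating is to limit the propagation of estimation errors, but no bound on these errors is proved there. If the estimates happen to be submodular, as the entropies of an empirical distribution are, the exact algorithms can be applied to them. Nearest-neighbour estimates [9], polynomial-approximation estimates [10] and rounded values come with no such guarantee. The known guarantees for SFM with an inexact oracle [11, 12] lose a factor polynomial in $n$, and some polynomial loss is unavoidable for SFM (Example 2). This raises the question of whether an efficient info-clustering algorithm must also amplify errors polynomially.

We answer it in the negative. Both main theorems of [5], one for a single merge and one for the sequence of merges, have versions that tolerate a uniform additive error. Together they give logarithmic amplification in polynomial time, and an amplification tending to the optimal constant 3 in quasi-polynomial time. To our knowledge, no subpolynomial amplification was previously known for an efficient algorithm.

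The main idea is that one need not find the partition that makes a set unsafe to merge. If such a partition exists, then a random ordering from a suitable distribution is likely to have a prefix that is almost as correlated as the whole set. This distribution changes little under estimation errors.

Several ingredients come from earlier work. Adjusting a density by a function of size to obtain a well-connected subset goes back to Komlós and Szemerédi [13]. Random walks on perturbed log-concave densities were studied by Applegate and Kannan [14] and used for approximately convex optimization by Belloni et al. [15]. Our sampler adapts these methods and the grid walk of [16].

Section II formulates the problem, and Section III explains why substituting the estimates into [5] is not enough. Section IV collects the tools for the main results in Section V. Section VI describes the sampler and Section VII concludes. The remaining proofs are in the appendices.

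## II. Problem formulation

Let $\mathsf Z_V$ be a random vector with $|V|=n\ge2$, and let $h(B):=H(\mathsf Z_B)$. Our algorithmic results use only that $h$ is submodular with $h(\emptyset)=0$. For a partition $\mathcal P$ of $B\subseteq V$, write
$$D(\mathcal P):=\sum_{C\in\mathcal P}h(C)-h(B).$$
For $|B|\ge2$, the MMI and the normalized total correlation are
$$I(B):=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},\qquad J_{\rm T}(B):=\frac{J(B)}{|B|-1},\tag{2.1}$$
where $J(B):=\sum_{i\in B}h(\{i\})-h(B)$ is supermodular. Let $I^*:=\max_B I(B)$.

The clusters at threshold $\gamma$ are the maximal sets $B$ with $I(B)>\gamma$. Together with the remaining singletons, they form a partition $\mathcal P(\gamma)$ of $V$ (Appendix A). The hierarchy is therefore described by the *similarity*
$$s(u,v):=\max_{B\supseteq\{u,v\}}I(B),\qquad u\ne v,\tag{2.2}$$
since $u$ and $v$ share a block of $\mathcal P(\gamma)$ iff $s(u,v)>\gamma$.

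We call a symmetric function $\hat s$ on pairs a *hierarchy* if $\hat s(u,w)\ge\min\{\hat s(u,v),\hat s(v,w)\}$ for all distinct $u,v,w$. It defines nested partitions $\hat{\mathcal P}(\gamma)$ in the same way. We write $\preceq$ for "is finer than or equal to".

The algorithm can query a function $\tilde h$ satisfying $\tilde h(\emptyset)=0$ and
$$|\tilde h(B)-h(B)|\le\delta\qquad\text{for all }B\subseteq V.\tag{2.3}$$
This function is arbitrary, but it is fixed before the algorithm draws its random bits. The algorithm is given a bound $M$ on $|h|$ and $|\tilde h|$, and a tolerance $\xi\in(0,M/2]$. It is not given $\delta$.

A tilde marks a quantity computed from $\tilde h$, as in $\tilde J_{\rm T}$. Running time counts queries and operations on real numbers. We abbreviate $S\cup\{r\}$ to $S+r$.

## III. Plug-in approach

With unlimited time, the best possible error is easy to determine.

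**Proposition 3.1** *Under (2.3), $|\tilde s(u,v)-s(u,v)|\le3\delta$ for all $u\ne v$. Conversely, for every $n\ge2$ and $\delta>0$, there are two sources that satisfy (2.3) for the same $\tilde h$ and whose values of $s(1,2)$ differ by $6\delta$. Hence no algorithm guarantees error less than $3\delta$ with probability greater than $1/2$.* □

PROOF For a partition with $p\ge2$ blocks, the first ratio in (2.1) changes by at most $\delta(p+1)/(p-1)\le3\delta$. Minima and maxima preserve this bound.

For the converse, make all RVs other than $\mathsf Z_1,\mathsf Z_2$ constant. In one source let $\mathsf Z_1=\mathsf Z_2$ have entropy $6\delta$. In the other let them be independent, with entropy $4\delta$ each. Take $\tilde h(B)=0$, $5\delta$ or $7\delta$ according as $|B\cap\{1,2\}|=0$, $1$ or $2$. ■

Evaluating $\tilde s$ from its definition takes exponentially many queries. With exact entropies, this is avoided through the identity
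$$I^*=\max_{|B|\ge2}J_{\rm T}(B)\tag{3.1}$$
of [5, Theorem 5.1], and by merging the maximal maximizers. The next two examples show that an approximate maximizer may be unsafe to merge, and that an exact maximizer of $\tilde J_{\rm T}$ cannot be found efficiently.

**Example 1** Split $V$ into two groups of size $n/2\ge2$. The RVs in each group are copies of one uniform bit, and the two bits are independent. Then
$$I^*=1,\qquad J_{\rm T}(V)=1-\frac1{n-1},\qquad I(V)=0.$$
For $\delta=1/(n-1)$, the set $V$ is within $\delta$ of optimal in (3.1). Merging it at level $J_{\rm T}(V)$ causes an error of $(n-2)\delta$. □

**Example 2** We use a hidden-set argument of the kind in [17]. Choose $R\subseteq V$ uniformly at random. Let the RVs in $R$ be copies of one RV of entropy $a$, and let all others be independent with entropy $a$ each.

Call $B$ exceptional if $\big||B\setminus R|-|B|/2\big|>n^{2/3}$. Set $\tilde h=h$ on exceptional sets, and $\tilde h(B)=a(|B|+1)/2$ on all other nonempty sets. Then (2.3) holds with $\delta=a(n^{2/3}+1/2)$.

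By Hoeffding's inequality, a fixed set is exceptional with probability at most $2\exp(-2n^{1/3})$. The answers on other sets do not depend on $R$. So, with probability $1-o(1)$, an algorithm making at most $\exp(n^{1/3})$ queries neither queries nor outputs an exceptional set, and $|R|\ge n/3$.

The algorithm's output then has $\tilde J_{\rm T}=a/2$, whereas $\tilde J_{\rm T}(R)=a$. Likewise, such an algorithm cannot find a set that minimizes the submodular function $a|B|/2-J(B)$ to within $o(n^{1/3}\delta)$. □

## IV. Lovász extension and random walks

Let $N$ have $d+1$ elements. We identify $\mathbb R^d$ with the vectors in $\mathbb R^N$ that vanish at one fixed element. Given such a vector $x$, sort its entries as $x_{(1)}\ge\dots\ge x_{(d+1)}$, breaking ties by a fixed rule. Let $S_k(x)$ be the set of the first $k$ elements, and put
$$q_k(x):=x_{(k)}-x_{(k+1)},\qquad \operatorname{osc}(x):=\sum_{k=1}^dq_k(x).$$
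The function $\operatorname{osc}$ is a norm on $\mathbb R^d$, and $\operatorname{osc}(x)\ge\|x\|_\infty$.

**Proposition 4.1 ([18])** *If $f:2^N\to\mathbb R$ is submodular and $f(\emptyset)=f(N)=0$, then its Lovász extension*
$$F(x):=\sum_{k=1}^d f(S_k(x))\,q_k(x)$$
*is convex and positively homogeneous, and hence subadditive.* □

The sampler uses the following two results.

**Proposition 4.2 ([19])** *Let $\mu$ be a probability measure on a convex body $B\subset\mathbb R^d$, $d\ge2$, with a positive density $w$ such that $w^{-1/(d-1)}$ is convex. For every measurable partition $B=B_1\cup B_2\cup B_3$ into nonempty sets,*
$$\mu(B_3)\ge\frac{\operatorname{dist}(B_1,B_2)}{\operatorname{diam}B}\min\{\mu(B_1),\mu(B_2)\}.$$ □

**Proposition 4.3 ([20])** *Consider a finite lazy reversible Markov chain with stationary distribution $\pi$ and conductance $\Phi>0$. From any starting state, after $O(\Phi^{-2}\log(2/\min\pi))$ steps every state has at least half of its stationary probability.* □

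## V. Main results

Algorithm 1 tries a geometric sequence of guesses $\bar\delta$ for $\delta$, and builds one hierarchy for each guess. A merge has two steps. The subroutine `seed` finds a set that nearly attains (3.1), which fixes the level of the merge. The subroutine `shrink` then finds a subset that is safe to merge.

When the blocks of a partition are treated as RVs, their entropies are entropies of unions of blocks. Thus (2.3) continues to hold with the same $\delta$.

**Algorithm 1: Agglomerative info-clustering from inexact entropies.**

*Data:* $\tilde h$, $M$, $\xi$ and $\epsilon\in(0,1]$. *Result:* a hierarchy $\hat s$.

1. For $\bar\delta=(1+\epsilon/8)^l\,\xi/(3+\log_2n)$ with $l=0,1,\dots$, up to the first value that is at least $2M$, carry out steps 2 and 3.
2. Let $\mathcal Q$ be the partition into singletons, and set $\tau\leftarrow\infty$.
3. While $|\mathcal Q|>1$, treat the blocks of $\mathcal Q$ as RVs and do the following:
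   - Set $X_0\leftarrow$ `seed`$()$ and $\tau\leftarrow\min\{\tau,\tilde J_{\rm T}(X_0)\}$.
   - Merge the blocks in `shrink`$(X_0,\bar\delta)$.
   - Set $\hat s_{\bar\delta}(u,v)\leftarrow\tau$ for every newly joined pair $u,v\in V$.
4. Return the pointwise minimum $\hat s:=\min_{\bar\delta}\hat s_{\bar\delta}$.

The subroutine `seed` is a cutting-plane method, given in Appendix B. For `shrink`, define
$$\kappa:=\frac{\epsilon\bar\delta}2,\qquad T:=\frac{\kappa}{32(1+\ln n)},\qquad\beta:=\frac{2\bar\delta}T=\frac{128(1+\ln n)}\epsilon,\tag{5.1}$$
and the *penalized normalized total correlation*
$$\Theta(X):=\tilde J_{\rm T}(X)-\kappa\log_2(|X|-1).\tag{5.2}$$
An *improvement* of $X$ is a proper subset $X'$ with $|X'|\ge2$ and $\Theta(X')\ge\Theta(X)$.

To look for improvements, put $d:=|X|-2$ and
$$\tilde g(C):=\tilde J_{\rm T}(X)(|C|-1)-\tilde J(C),\qquad\emptyset\ne C\subseteq X.$$
For each $r\in X$, use the notation of Section IV with $N=X\setminus\{r\}$, and define
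$$\tilde K_r:=\Big\{x\in\mathbb R^d\ \Big|\ \operatorname{osc}(x)\le1,\ \sum_{k=1}^d\tilde g(S_k(x)+r)\,q_k(x)\le dT-2\bar\delta\Big\}.\tag{5.3}$$
Membership in $\tilde K_r$ can be tested with $O(n)$ queries.

**Algorithm 2: Implementation of `shrink`$(X,\bar\delta)$.**

1. If $d<6\beta$, let the candidates be all subsets of $X$.
2. Otherwise, run the sampler of Section VI on $\tilde K_r$ for each $r\in X$. Let the candidates be the sets $S_k(x)+r$, for every returned point $x$ and $1\le k\le d$.
3. If some candidate is an improvement, replace $X$ by it and go to step 1. Otherwise return $X$.

If $\bar\delta<\delta$, the hypotheses of the sampler may fail. We stop it with an empty list if it exceeds its time bound or reaches an undefined step.

The next two theorems are the counterparts of [5, Theorems 5.1 and 5.2].

**Theorem 5.1** *Consider a source with between $2$ and $n$ RVs that satisfies (2.3).*

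*(a) The deterministic subroutine `seed` returns, in time polynomial in $n$ and $\log(M/\xi)$, a set $X_0$ with*
$$\tilde J_{\rm T}(X_0)\ge I^*-3\delta-\xi.\tag{5.4}$$

*(b) For every guess $\bar\delta$ of Algorithm 1, `shrink`$(X_0,\bar\delta)$ returns a set $X\subseteq X_0$ with $|X|\ge2$ in time $n^{O(1/\epsilon)}\log^{O(1)}(M/\xi)$. If $\bar\delta\ge\delta$, then with probability at least $1-2^{-n}/n$,*
$$I(X)\ge\tilde J_{\rm T}(X_0)-3\bar\delta-\kappa\log_2n.\tag{5.5}$$ □

PROOF See Appendix B. ■

The left side of (5.5) is the true MMI. The inequality therefore controls every partition of $X$, including those whose blocks were never queried.

**Example 3** In Example 1, take $\tilde h=h$. Each group is an improvement of $V$, because it has a larger normalized total correlation and a smaller penalty. Every set that meets both groups has MMI zero. So even if `shrink` starts from $V$, it returns a subset of one group with high probability, provided that the right side of (5.5) is positive. □

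**Theorem 5.2** *Let $\mathcal Q_0$ be the partition into singletons. Until one block remains, obtain $\mathcal Q_j$ by merging a family $X_j$ of at least two blocks of $\mathcal Q_{j-1}$, and choose a real number $\tau_j$. Let $I_j$ and $I_j^*$ refer to the source whose RVs are the blocks of $\mathcal Q_{j-1}$. If $u$ and $v$ are first joined at step $j$, put $\hat s(u,v):=\min_{i\le j}\tau_i$. Then $\hat s$ is a hierarchy, and:*

*(a) if $\tau_j\ge I_j^*-\Delta_1$ for all $j$, then $\hat s\ge s-\Delta_1$;*

*(b) if $I_j(X_j)\ge\tau_j-\Delta_2$ for all $j$, then $\hat s\le s+\Delta_2$.* □

PROOF See Appendix B. ■

Thus the errors of successive merges do not add up. Moreover, part (a) holds whichever sets are merged. This is why a wrong guess $\bar\delta$ cannot spoil the minimum in Algorithm 1.

**Theorem 5.3** *Let $\tilde h$ be a fixed function satisfying (2.3), let $|h|,|\tilde h|\le M$, and let $\xi\in(0,M/2]$ and $\epsilon\in(0,1]$. Algorithm 1 runs in time $n^{O(1/\epsilon)}\log^{O(1)}(M/\xi)$ without knowledge of $\delta$. With probability at least $1-2^{-n}$, the hierarchy it returns satisfies*
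$$s(u,v)-\Delta_1\le\hat s(u,v)\le s(u,v)+\Delta_2\qquad\text{for all }u\ne v,\tag{5.6}$$
*where $\Delta_1:=3\delta+\xi$ and $\Delta_2:=(3+\epsilon\log_2n)\delta+\xi$. In that event,*
$$\mathcal P(\gamma+\Delta_1)\preceq\hat{\mathcal P}(\gamma)\preceq\mathcal P(\gamma-\Delta_2)\qquad\text{for all }\gamma\in\mathbb R.\tag{5.7}$$ □

PROOF See Appendix B. ■

By (5.7), any set that remains a cluster over an interval of thresholds longer than $\Delta_1+\Delta_2$ is recovered exactly.

The choice $\epsilon=1$ gives polynomial time and error $(3+\log_2n)\delta+\xi$. The choice $\epsilon=\eta/\log_2n$, for $\eta\in(0,1]$, gives error $(3+\eta)\delta+\xi$ in time $n^{O(\log n/\eta)}\log^{O(1)}(M/\xi)$. By Proposition 3.1, the constant 3 cannot be lowered.

## VI. Sampling with an inexact membership test

The set $\tilde K_r$ need not be convex. When $\bar\delta\ge\delta$, however, it lies between a convex body and a slightly smaller copy of that body. The following lemma shows that this is enough. Write $e_1,\dots,e_d$ for the unit vectors.

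**Lemma 6.1** *Let $\beta\ge1$, $d\ge6\beta$ and $\rho_0,\zeta\in(0,1/2]$. Let $K\subseteq[-1,1]^d$ be a convex body containing $0,\rho_0e_1,\dots,\rho_0e_d$. Suppose we can test membership in a fixed set $\tilde K$ with*
$$(1-\beta/d)K\subseteq\tilde K\subseteq K.$$
*Using $e^{O(\beta)}\operatorname{poly}(d,\log\frac1{\rho_0},\log\frac1\zeta)$ tests and operations, one can generate a list of points with the following property. For every fixed measurable $E\subseteq K$ with $\operatorname{vol}E\ge\frac14\operatorname{vol}K$, the list meets $E$ with probability at least $1-\zeta$.* □

PROOF The procedure works in stages. It keeps a basis $v_1,\dots,v_d$ of points of $K$, initially $v_i=\rho_0e_i$. Within a stage we use coordinates in this basis, so that $K$ contains the simplex $\{x\ge0,\ \sum_i x_i\le1\}$. Put
$$c:=\tfrac1{4d}(1,\dots,1),\qquad B:=c+[-20d,20d]^d,\qquad K':=K\cap B.$$

*A density on $B$.* Define
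$$\rho(x):=\min\{t\ge1\mid c+(x-c)/t\in K\},\qquad w:=\rho^{-2d}.$$
The function $\rho$ is convex. It is $4d$-Lipschitz in $\ell_\infty$, because $K$ contains the cube of radius $1/(4d)$ about $c$. On $B$ it is at most $80d^2$.

We have $w=1$ on $K'$. For $t\ge1$, the set $\{x\in B\mid\rho(x)\le t\}$ lies in $c+t(K'-c)$. Therefore
$$\int_Bw\le\operatorname{vol}K'\int_1^\infty2d\,t^{-2d-1}t^d\,dt=2\operatorname{vol}K'.\tag{6.1}$$
Let $\mu$ be the probability measure on $B$ with density proportional to $w$. Proposition 4.2 applies to $\mu$, since $\rho^{2d/(d-1)}$ is convex.

*Evaluating the density.* Since $2c\in K$,
$$c+(1-2\beta/d)(K-c)=\tfrac\beta d(2c)+(1-2\beta/d)K\subseteq(1-\beta/d)K\subseteq\tilde K.$$
Fix $x\in B$ and test the points $c+\lambda(x-c)$ for $\lambda\in[0,1]$. Every $\lambda\le(1-2\beta/d)/\rho(x)$ is accepted, and every $\lambda>1/\rho(x)$ is rejected.

With $O(\log d)$ tests, deterministic bisection finds an accepted $\lambda$ that either equals 1 or is within $1/(80d^3)$ of a rejected value. Then $(1-3\beta/d)/\rho(x)\le\lambda\le1/\rho(x)$. Hence $\tilde w(x):=\lambda^{2d}$ satisfies
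$$e^{-12\beta}w\le\tilde w\le w.\tag{6.2}$$

*The walk.* Divide $B$ into cubical cells of side $d^{-2}$. Run the lazy nearest-neighbour Metropolis chain whose stationary probability $\pi$ at a cell is proportional to $\tilde w$ at its centre. Since $\ln w$ is $8d^2$-Lipschitz in $\ell_\infty$, the density $w$ varies by at most a constant factor over two adjacent cells. By (6.2), $\pi$ and $\mu$ agree on every cell within a factor $e^{O(\beta)}$.

Let $A$ be a union of cells. Apply Proposition 4.2 with $B_3$ a neighbourhood of the facets between $A$ and its complement, and let the width of this neighbourhood tend to zero. The integral of the density of $\mu$ over these facets is then at least
$$\min\{\mu(A),1-\mu(A)\}/\operatorname{diam}B.$$
The integral over one facet is at most $O(d^2)$ times the measure of either adjacent cell. The stationary flow across that facet is $1/(4d)$ times the smaller of the two stationary probabilities. So the conductance is at least $e^{-O(\beta)}/\operatorname{poly}(d)$. Also $\log(1/\min\pi)=O(d\log d+\beta)$.

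Run the chain for the time given by Proposition 4.3, and return a uniform point of the final cell. By (6.1), this sample has density at least
$$e^{-O(\beta)}/\operatorname{vol}K'\quad\text{on }K'.\tag{6.3}$$

*Changing the basis.* In each stage, draw independent samples and add them to the list. If some sample $x$ satisfies $x/2\in\tilde K$ and $|x_i|\ge4$ for some $i$, replace $v_i$ by $x/2$ and begin a new stage. Otherwise stop.

Each replacement keeps the basis in $K$ and at least doubles the absolute value of its determinant. In the original coordinates this value starts at $\rho_0^d$ and never exceeds $d^{d/2}$. So there are at most $L:=1+d\log_2(\sqrt d/\rho_0)$ stages.

Suppose that $K\not\subseteq B$ in some stage. Then $K'$ contains a point $p$ with $|p_i-c_i|=20d$ for some $i$. The map $x\mapsto(1-1/d)x+p/d$ sends the part of $K'$ where $|x_i-c_i|<5$ into the part where $|x_i-c_i|\ge5$. It multiplies volumes by at least $1/4$. The second part therefore has at least a fifth of the volume of $K'$, and any sample in it triggers a replacement.

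If instead $K\subseteq B$, then $E$ has at least a quarter of the volume of $K'$.

By (6.3), with $e^{O(\beta)}\log(L/\zeta)$ samples per stage, the relevant set is missed with conditional probability at most $\zeta/L$ in either case. If no stage misses its set, then the last stage has $K\subseteq B$ and produces a point of $E$. ■

## VII. Conclusion

The link between the MMI and the normalized total correlation remains algorithmically useful when the entropies carry a fixed, uniformly bounded error. Penalizing the size of the merged set makes each merge safe up to a logarithmic factor, and the errors of different merges do not accumulate.

The improvement over earlier work is in the assumption on the oracle. The exponent of our running time is large, and the algorithms of [5, 6] are faster when the values are exactly submodular. We do not know whether error $O(\delta)$ is possible in polynomial time, or whether the result extends to errors chosen in response to the queries.

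## Appendix A: Principal sequence of partitions and Dilworth truncation

For a partition $\mathcal P$ of $B$ and a nonempty $Y\subseteq B$, let $\mathcal P|_Y$ consist of the nonempty sets $C\cap Y$ with $C\in\mathcal P$. Then
$$D(\mathcal P|_Y)\le D(\mathcal P).\tag{A.1}$$
Indeed, adding an element $i\in C\setminus Y$ to $Y$ changes the left side by
$$\big[h((C\cap Y)+i)-h(C\cap Y)\big]-\big[h(Y+i)-h(Y)\big],$$
which is nonnegative by submodularity.

The following is a form of [2, Corollary 2]. We include its short proof.

**Proposition A.1** *The clusters at threshold $\gamma$ are the non-singleton blocks of a partition $\mathcal P(\gamma)$. If a set $Y$ meets $p\ge1$ of its blocks, then*
$$D(\mathcal P(\gamma)|_Y)\le\gamma(p-1).\tag{A.2}$$ □

PROOF Among the partitions of $V$ that minimize $\sum_{C\in\mathcal P}(h(C)-\gamma)$, take one with the most blocks. Splitting a block strictly increases the objective, so every non-singleton block has MMI greater than $\gamma$.

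Merging $p$ blocks does not decrease the objective. This gives (A.2) for their union, and (A.1) extends it to every $Y$. In particular, a set that meets two or more blocks has MMI at most $\gamma$. ■

## Appendix B: Proofs of main results

The key step is the following lemma. It shows that a single nontrivial set of nonpositive value forces a constant fraction of a convex body to have a prefix of small value.

**Lemma B.1** *Let $|N|=d+1\le n$. Let $f:2^N\to\mathbb R$ be submodular with $f(\emptyset)=f(N)=0$, and let $F$ be its Lovász extension. With $\kappa$ and $T$ as in (5.1), put*
$$K:=\{x\in\mathbb R^d\mid\operatorname{osc}(x)\le1,\ F(x)\le dT\}.$$
*Let $E$ be the set of $x\in K$ such that*
$$f(S_k(x))\le\kappa\min\{k,d+1-k\}\quad\text{for some }1\le k\le d.\tag{B.1}$$
*If $f(A)\le0$ for some $\emptyset\ne A\subsetneq N$, then $\operatorname{vol}E\ge\frac14\operatorname{vol}K$.* □

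PROOF Let $x$ be uniform on $K$. We show that $\operatorname{osc}(x)$ is often large, but that it is rarely large outside $E$.

Let $a$ be the indicator vector of $A$, shifted by a constant so that it lies in $\mathbb R^d$. Then $\operatorname{osc}(a)=1$ and $F(a)=f(A)\le0$. Put $K_0:=K\cap\{\operatorname{osc}\le1/4\}$. By subadditivity, $K_0+\frac34a\subseteq K$. Every point of this translate has $\operatorname{osc}\ge1/2$, so the translate is disjoint from $K_0$. Hence
$$\Pr[\operatorname{osc}(x)>1/4]\ge1/2.\tag{B.2}$$

Condition (B.1) depends only on the ordering of $x$. Fix an ordering for which it fails, and let $f_1,\dots,f_d>0$ be the values of $f$ on its prefixes. On the cone of this ordering, $x\mapsto(q_1,\dots,q_d)$ is a linear bijection onto the nonnegative orthant. So, given the ordering, $q$ is uniform on the simplex
$$\Big\{q\ge0\ \Big|\ \sum_kf_kq_k\le dT\Big\},$$
conditioned on $\sum_kq_k\le1$.

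On the whole simplex, $q_k$ has mean $dT/((d+1)f_k)\le T/f_k$. Conditioning on $\sum_kq_k\le1$ cannot increase the mean of $\sum_kq_k$. The conditional mean of $\operatorname{osc}(x)$ is therefore at most
$$\frac T\kappa\sum_{k=1}^d\frac1{\min\{k,d+1-k\}}\le\frac{2T(1+\ln n)}\kappa=\frac1{16}.$$
By Markov's inequality, $\Pr[\operatorname{osc}(x)>1/4,\ x\notin E]\le1/4$. Subtracting this from (B.2) proves the lemma. ■

PROOF (THEOREM 5.1) *(a)* Let $U$ be the ground set. If $|U|=2$, return $U$; then (5.4) is immediate. Otherwise, for each $r\in U$, run the central-cut ellipsoid method [21] in the affine hull of the probability simplex $\Sigma$ on $U\setminus\{r\}$. A centre outside $\Sigma$ is cut by a violated constraint.

At a centre $x\in\Sigma$, sort the coordinates in decreasing order and let $S_k$ be the prefixes. Record all the sets $S_k+r$ with $k\ge1$. Let $\tilde y$ be the vector that assigns to the $k$th element the value
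$$\tilde J(S_k+r)-\tilde J(S_{k-1}+r).$$
If $\tilde y$ is constant, stop this run. Otherwise keep the halfspace $\{x'\mid\langle\tilde y,x'\rangle\ge\langle\tilde y,x\rangle\}$. After $O(n^2\log(nM/\xi))$ iterations for each $r$, `seed` returns the recorded set with the largest $\tilde J_{\rm T}$.

Summation by parts, with $x_{(|U|)}:=0$, gives
$$\langle\tilde y,x\rangle=\sum_kk\,(x_{(k)}-x_{(k+1)})\,\tilde J_{\rm T}(S_k+r).\tag{B.3}$$
The right side is a convex combination of recorded values.

Take a set $C$ with $I(C)=I^*$, so that $J_{\rm T}(C)\ge I^*$. Consider the run for some $r\in C$, and let $x^*\in\Sigma$ be uniform on $C\setminus\{r\}$. Define $y$ like $\tilde y$, but from $J$. By supermodularity, $\sum_{i\in C\setminus\{r\}}y_i\ge J(C)$.

Each coordinate of $\tilde y$ involves three values of $\tilde h$. Hence $\|\tilde y-y\|_\infty\le3\delta$ and $\|\tilde y\|_\infty\le3M$. It follows that $\langle\tilde y,x^*\rangle\ge I^*-3\delta$. With $\theta:=\xi/(6M)$, we obtain
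$$\langle\tilde y,x'\rangle\ge I^*-3\delta-\xi\qquad\text{for all }x'\in\Sigma':=(1-\theta)x^*+\theta\Sigma.$$

Suppose that every recorded set violates (5.4). By (B.3), $\tilde y$ is then never constant in this run, and no cut removes a point of $\Sigma'$. But the volume of the ellipsoid decreases by a factor $e^{-\Omega(1/n)}$ per iteration. It falls below the volume of $\Sigma'$ within the stated number of iterations, a contradiction.

*(b)* Assume first that $\bar\delta\ge\delta$. Consider an iteration with current set $X$, and put $t:=\tilde J_{\rm T}(X)$. We run the sampler with $\zeta:=2^{-n}/n^2$ and $\rho_0:=T/(8nM)$. We claim that if
$$I(X)<t-3\bar\delta,\tag{B.4}$$
then the iteration finds an improvement with probability at least $1-\zeta$.

*A submodular function with a negative value.* For nonempty $C\subseteq X$, define
$$g(C):=t(|C|-1)-\sum_{i\in C}\tilde h(\{i\})+h(C).$$
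The singleton terms here are the estimated ones, so $|g-\tilde g|\le\bar\delta$. Since $\tilde g$ vanishes on singletons and on $X$, we have $|g|\le\bar\delta$ on those sets.

Let $\mathcal P$ attain $I(X)$, with $p\ge2$ blocks. By (B.4),
$$\sum_{C\in\mathcal P}g(C)=g(X)+D(\mathcal P)-t(p-1)<\bar\delta-3\bar\delta(p-1)\le-p\bar\delta.$$
So some block $C$ has $g(C)<-\bar\delta$, and this block is not a singleton. Choose $r\in C$ and let $N:=X\setminus\{r\}$. Define
$$f(S):=g(S+r)+\bar\delta\quad\text{for }\emptyset\ne S\subsetneq N,\qquad f(\emptyset):=f(N):=0.$$

The function $S\mapsto g(S+r)+\bar\delta$ is submodular, and it is nonnegative at $\emptyset$ and $N$. Lowering these two values preserves submodularity, so $f$ is submodular. Moreover $f(C\setminus\{r\})<0$, and
$$\tilde g(S+r)\le f(S)\le\tilde g(S+r)+2\bar\delta\qquad\text{for }\emptyset\ne S\subsetneq N.\tag{B.5}$$

*Sets of small value are improvements.* Put $m:=|N|=d+1$. Suppose that $1\le|S|=k<m$ and $f(S)\le\kappa\min\{k,m-k\}$. We have $\tilde g(S+r)=k\,(t-\tilde J_{\rm T}(S+r))$. Hence (B.5) gives
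$$t-\tilde J_{\rm T}(S+r)\le\kappa\min\{1,m/k-1\}\le\kappa\log_2(m/k),$$
where we used $u-1\le\log_2u$ for $u\in[1,2]$. This says that $\Theta(S+r)\ge\Theta(X)$.

In particular, $C$ is an improvement. This proves the claim when $d<6\beta$, since all subsets are then candidates.

*Finding an improvement by sampling.* Let $d\ge6\beta$, and take $K$ and $E$ from Lemma B.1 for this $f$. Then $\operatorname{vol}E\ge\frac14\operatorname{vol}K$, and every point of $E$ yields an improvement among the candidates. It remains to check the hypotheses of Lemma 6.1.

The set $K$ is convex by Proposition 4.1, and it lies in $[-1,1]^d$. Since $|t|\le3M$ and $\bar\delta\le3M$, we have $|f|\le8nM$. So $K$ contains $0$ and every $\rho_0e_i$.

When $\operatorname{osc}(x)\le1$, inequality (B.5) shows that the sum in (5.3) lies between $F(x)-2\bar\delta$ and $F(x)$. Since $2\bar\delta=\beta T$, this gives
$$(1-\beta/d)K\subseteq\tilde K_r\subseteq K.$$
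Lemma 6.1 now proves the claim.

*Conclusion.* There are fewer than $n$ iterations. So, except with probability $n\zeta$, the returned set violates (B.4). Since $\Theta$ never decreases, the returned set $X$ then satisfies
$$I(X)\ge\tilde J_{\rm T}(X)-3\bar\delta\ge\Theta(X_0)-3\bar\delta\ge\tilde J_{\rm T}(X_0)-\kappa\log_2n-3\bar\delta.$$

For any guess, an iteration either enumerates at most $2^{6\beta+2}$ sets or calls the sampler at most $n$ times. We have $e^{O(\beta)}=n^{O(1/\epsilon)}$ and $\log(1/\rho_0)=O(\log(nM/(\epsilon\xi)))$. This gives the time bound. ■

PROOF (THEOREM 5.2) The partitions $\mathcal Q_j$ become coarser while $\min_{i\le j}\tau_i$ does not increase, so $\hat s$ is a hierarchy. Let $u$ and $v$ be first joined at step $j$.

*(a)* Choose $B\supseteq\{u,v\}$ with $I(B)=s(u,v)$. For $i\le j$, let $\mathcal F$ be the family of blocks of $\mathcal Q_{i-1}$ that meet $B$. It has at least two members.

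A partition of $\mathcal F$ into $p\ge2$ parts induces a partition of $B$ into $p$ parts. By (A.1), its value of $D$ is at least $(p-1)I(B)$. Hence $I_i^*\ge I_i(\mathcal F)\ge s(u,v)$. Therefore $\tau_i\ge s(u,v)-\Delta_1$ for every $i\le j$.

*(b)* Fix $\gamma<\hat s(u,v)-\Delta_2$. We show by induction that $\mathcal Q_i\preceq\mathcal P(\gamma)$ for all $i\le j$. This is clear for $i=0$.

Suppose that it holds for $i-1$, and that the union of the blocks in $X_i$ meets $p\ge2$ blocks of $\mathcal P(\gamma)$. These blocks induce a partition of $X_i$ into $p$ parts. By (A.2),
$$I_i(X_i)\le\gamma<\tau_i-\Delta_2,$$
contrary to the hypothesis. So the merged set lies in one block of $\mathcal P(\gamma)$, which completes the induction.

Thus $s(u,v)>\gamma$ for every $\gamma<\hat s(u,v)-\Delta_2$, and (b) follows. ■

PROOF (THEOREM 5.3) For each guess, apply Theorem 5.2 with $\tau_j$ equal to the value $\tilde J_{\rm T}(X_0)$ at step $j$. By Theorem 5.1(a), every guess gives $\hat s_{\bar\delta}\ge s-3\delta-\xi$. A pointwise minimum of hierarchies is a hierarchy, and it inherits this bound.

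Since $\delta$ may be taken to be at most $2M$, there is a smallest guess $\bar\delta\ge\delta$. By Theorem 5.1(b) and a union bound over the merges, Theorem 5.2(b) applies to this guess with probability at least $1-2^{-n}$. It gives
$$\hat s\le\hat s_{\bar\delta}\le s+\big(3+\tfrac\epsilon2\log_2n\big)\bar\delta.$$
If $\bar\delta$ is the first guess, the last term is at most $\xi$. Otherwise $\bar\delta\le(1+\epsilon/8)\delta$, and the last term is at most
$$\big(3+\tfrac38\epsilon+\tfrac9{16}\epsilon\log_2n\big)\delta\le(3+\epsilon\log_2n)\delta.$$
This proves (5.6), and (5.7) follows by comparing each pair with the threshold $\gamma$.

There are $O(\epsilon^{-1}\log(nM/\xi))$ guesses, each with fewer than $n$ merges. The time bound therefore follows from Theorem 5.1. ■
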